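# A Short Proof of the Optimal Rate for Deconvolution With Normal Errors

Claude

*Autonomous unpublished manuscript*

A random variable $X$ is observed after the addition of independent normal error, and its density, assumed to be bounded with a bounded $k$th derivative, is to be estimated at a point. Carroll and Hall (1988) proved that no estimator converges faster than $(\log n)^{-k/2}$, uniformly over such densities. This article gives an elementary proof of their theorem, with a weaker hypothesis and an explicit constant. A normal density is multiplied by one plus a small sine wave. The likelihood ratio of the observations is then available in closed form, and a pointwise bound on it completes the argument. The same pair of densities gives lower bounds for the distribution function, and for errors that have an exponentially decaying characteristic function and a finite moment of some positive order.

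KEY WORDS: Deconvolution; Density estimation; Likelihood ratio; Measurement error; Minimax lower bound.

## 1. INTRODUCTION

Let $Y_1,\ldots,Y_n$ be independent copies of $Y=X+Z$, where $X$ has an unknown density $f$ and the error $Z$ is independent of $X$ and has a known distribution. When $Z$ is normal and $f$ has $k$ bounded derivatives, Carroll and Hall (1988) showed that the best rate at which $f(x_0)$ can be estimated is $(\log n)^{-k/2}$. Kernel estimators of the type introduced by Stefanski and Carroll (1990) attain this rate, and the difficulty lies in proving that nothing does better. Our question is how little is needed for that proof.

The usual method, due to Le Cam (1973), is to find two densities that differ at $x_0$ but cannot be told apart from the data. Carroll and Hall perturbed a normal density by a Hermite function of degree about $2\log n$. Their calculation of the chi-squared distance between the two distributions of $Y$, and their check of smoothness, use identities and uniform bounds for Hermite polynomials together with Stirling's formula.

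Fan (1991) treated general errors by taking a heavy-tailed baseline density and a perturbation whose Fourier transform vanishes at low frequencies. The most economical version of this approach known to us combines the Cauchy density with the density $(1-\cos x)/(\pi x^2)$ modulated by a cosine (see Delaigle and Meister 2008, sec. 6, for integrated squared error, and Meister 2009, chap. 2, for a general account). To show that the data cannot separate the two densities, it requires three things: a lower bound for the convolved baseline, a weighted $L^2$ bound obtained by applying Parseval's identity to a Fourier transform and its derivative, and an inequality converting chi-squared distance into a statement about $n$ observations.

We replace all three by one identity. If the standard normal density of $X$ is multiplied by $1+\varepsilon\sin tx$, and the error is standard normal, then the density of $Y$ is multiplied by exactly
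$$1+\varepsilon e^{-t^2/4}\sin(ty/2).$$
For $t\ge 2(\log n)^{1/2}$ this is at most $1+\varepsilon/n$, so the probability of any event determined by the sample increases by a factor of at most $e^{\varepsilon}$. Smoothness allows $\varepsilon$ to be of order $t^{-k}$, which is the desired rate.

The ingredients have appeared in other settings. The closest construction is that of Kim and Sen (2026, app. H.5). They used a normal density multiplied by $1\pm\tau\sin Tx$, mixed with a point mass, to obtain a lower bound over a class of mixing distributions defined by conditions on moments and characteristic functions. Luo (2026, app. C) used cosine perturbations of a normal density, and their convolutions, in a problem about entropy. The fact that multiplying a prior by a function multiplies the marginal density by the posterior mean of that function is Bayes's rule. It underlies the empirical Bayes lower bounds of Polyanskiy and Wu (2021, sec. 2.3) and the local theory of Wager (2015). What we contribute is the observation that these devices, with a pointwise bound on the likelihood ratio, reduce the Carroll–Hall theorem to a few lines.

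Section 2 states the results for normal errors, and Section 3 adapts the argument to some other errors. The complete proof of the main theorem is in the Appendix and may be read directly after its statement.

## 2. NORMAL ERRORS

Fix an integer $k\ge1$ and a real number $x_0$. Say that a density $f$ belongs to $C_k(B)$ if it is $k$ times differentiable and both $f$ and $|f^{(k)}|$ are bounded by $B$. Given an estimator $\hat f(x_0)$ computed from $Y_1,\ldots,Y_n$, and positive constants $a_n$, put
$$p(B)\equiv\liminf_{n\to\infty}\ \inf_{f\in C_k(B)}P_f\{|\hat f(x_0)-f(x_0)|\le a_n\}. \tag{2.1}$$

**Theorem 1.** Let $Z$ be $N(0,1)$, and let the estimator be arbitrary. If $p(B)>\frac12$ for a given $B>0$, then
$$a_n\ge (B/9)(4\log n)^{-k/2}\quad\text{for all sufficiently large } n. \tag{2.2}$$
In particular, if $p(B)=1$ for every $B>0$, then
$$(\log n)^{k/2}a_n\to\infty. \tag{2.3}$$

The last assertion is Theorem 1 of Carroll and Hall (1988).

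For completeness we include the converse, which is their Theorem 2, with the standard bias and variance argument. Take an even function $G$ that is zero outside $(-1,1)$, has $k+2$ bounded derivatives on the line, and satisfies $G(s)=1+O(|s|^k)$ as $s\to0$. With $h\equiv(2/\log n)^{1/2}$, the Stefanski–Carroll estimator is
$$\hat f(x)\equiv\frac1{2\pi nh}\sum_{j=1}^n\int\cos\{s(Y_j-x)/h\}\,G(s)\,e^{s^2/(2h^2)}\,ds. \tag{2.4}$$

**Theorem 2.** Let $Z$ be $N(0,1)$. For the estimator (2.4), condition (2.3) implies that $p(B)=1$ for every $B>0$.

To see this, put $K(u)\equiv(2\pi)^{-1}\int\cos(su)G(s)\,ds$. Integration by parts gives $K(u)=O(|u|^{-k-2})$. By Fourier inversion and the behavior of $G$ at 0, we have $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<k$. Averaging over the errors cancels the exponential in (2.4), so $E\hat f(x_0)=\int K(u)f(x_0+hu)\,du$. By Taylor's theorem the absolute bias is at most $Bh^k\int|u^kK(u)|\,du/k!$.

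Since $e^{s^2/(2h^2)}\le n^{1/4}$ for $|s|\le1$, the variance is $O(n^{-1/2}h^{-2})$. Mean squared error is therefore $O\{(\log n)^{-k}\}$, uniformly over $C_k(B)$, and Markov's inequality gives Theorem 2.

The proof of Theorem 1 also applies to the distribution function $F$ of $X$. Relocate so that $x_0=0$, and let $F_0$ and $F_n$ correspond to the densities $f_0$ and $f_n$ of the Appendix. Steps 1 and 2 there do not involve $x_0$. Integration by parts and the Riemann–Lebesgue lemma give
$$F_0(0)-F_n(0)=\varepsilon\int_0^\infty f_0(x)\sin tx\,dx=\varepsilon t^{-1}\{f_0(0)+o(1)\}\sim(2\pi)^{-1/2}Bt^{-k-1}.$$
Step 3 now shows that if the analog of (2.1) for an estimator of $F(x_0)$ exceeds $\frac12$ for every $B$, then $(\log n)^{(k+1)/2}a_n\to\infty$. Carroll and Hall stated this rate for $k=2$ without details, noting that Y. Ritov had obtained it independently (see also Fan 1991).

## 3. OTHER SMOOTH ERRORS

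For nonnormal errors the likelihood ratio need not be explicit, but the same densities can still be used. Write $\phi_Z$ for the characteristic function of $Z$. The rate in the next theorem is due to Fan (1991), under a different tail condition, and like Fan we treat large and moderate values of $Y$ separately.

**Theorem 3.** Assume that $E|Z|^\delta<\infty$ and that $|\phi_Z(s)|\le C\exp(-c|s|^\beta)$ for all $s$, where $C,c,\delta>0$ and $0<\beta\le2$. If an estimator has $p(B)>\frac12$ for every $B>0$, then $(\log n)^{k/\beta}a_n\to\infty$.

For example, with Cauchy errors the rate can be no faster than $(\log n)^{-k}$.

For the proof, define $L$ by $L^\beta\min(2^{-\beta}c,\frac18)=1+\delta^{-1}$. Use the construction in the Appendix, but let $t$ be the smallest number satisfying $t\ge L(\log n)^{1/\beta}$ and $\sin t=1$. Step 1 is unchanged.

We have $g_n-g_0=\varepsilon u$, where $u(y)\equiv E[f_0(y-Z)\sin\{t(y-Z)\}]$, so that $|u|\le g_0$. Moreover,
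$$f_0(x)e^{itx}=(2\pi)^{-1}\int e^{isx}e^{-\sigma^2(s-t)^2/2}\,ds.$$
Put $x=y-Z$, take expectations, and split the integral at $s=t/2$. Since $\sigma\ge1$ and $\beta\le2$,
$$\sup|u|\le(2\pi)^{-1}\int e^{-(s-t)^2/2}|\phi_Z(s)|\,ds\le Ce^{-c(t/2)^\beta}+e^{-t^2/8}=O(n^{-1-1/\delta}).$$
Hence, by Markov's inequality,
$$\int|u|\le2n^{1/\delta}\sup|u|+P_0(|Y_1|>n^{1/\delta})=O(n^{-1}).$$
Changing the distribution of one observation at a time, we obtain $|P_n(A)-P_0(A)|\le n\varepsilon\int|u|\to0$, uniformly in events $A$. This serves in place of (A.2), and Step 3 gives $2a_n\ge(2\pi e)^{-1/2}Bt^{-k}$ for large $n$. The theorem follows because $B$ is arbitrary and $L$ does not depend on it.

## 4. DISCUSSION

The proof shows directly where the logarithm comes from. An oscillation of frequency $t$ in $f$ may have amplitude of order $t^{-k}$, and normal error damps it at a Gaussian rate in $t$. Frequencies beyond a constant multiple of $(\log n)^{1/2}$ are therefore invisible in a sample of size $n$. With a normal baseline the damping holds relative to the density of $Y$ at every point, so the tails need no separate attention.

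We have not tried to optimize the constant in (2.2). Nor do we treat the algebraic rates that Carroll and Hall gave for gamma and double-gamma errors, which they obtained from a separate construction with a perturbation concentrated near $x_0$.

## APPENDIX: PROOF OF THEOREM 1

The class $C_k(B)$ is invariant under translation, so we may take $x_0=1$. Let $f_0$ be the $N(0,\sigma^2)$ density, with $\sigma\ge1$ fixed and so large that $f_0\in C_k(B/2)$. Let $t$ be the smallest number satisfying $t\ge2(\log n)^{1/2}$ and $\sin t=1$, and define
$$\varepsilon\equiv B\sigma t^{-k},\qquad f_n(x)\equiv f_0(x)(1+\varepsilon\sin tx).$$
Then $t\sim2(\log n)^{1/2}$ and $\varepsilon\to0$. Throughout, $n$ is sufficiently large. When $X$ has density $f_0$ or $f_n$, write $g_0$ or $g_n$ for the density of $Y$, and $P_0$ or $P_n$ for the distribution of the sample.

*Step 1: $f_n$ belongs to $C_k(B)$.* Since $f_0(x)\sin tx$ is odd, $f_n$ integrates to 1. Since $\varepsilon\le1$, we have $0\le f_n\le2f_0\le B$. All derivatives of $f_0$ are bounded, so Leibniz's rule gives
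$$\sup|f_n^{(k)}|\le\tfrac12B+\varepsilon\{t^k\sup f_0+O(t^{k-1})\}=\{\tfrac12+(2\pi)^{-1/2}+o(1)\}B\le B.$$

*Step 2: The likelihood ratio.* Under $f_0$, the distribution of $X$ given $Y=y$ is $N(\rho y,\rho)$, where $\rho\equiv\sigma^2/(1+\sigma^2)\ge\frac12$. By Bayes's rule and the formula for the normal characteristic function,
$$\frac{g_n(y)}{g_0(y)}=E_{f_0}(1+\varepsilon\sin tX\mid Y=y)=1+\varepsilon e^{-\rho t^2/2}\sin(\rho ty)\le1+\frac{\varepsilon}{n}, \tag{A.1}$$
because $\rho t^2/2\ge\log n$. The likelihood ratio of the whole sample is thus at most $(1+\varepsilon/n)^n\le e^\varepsilon$. For every event $A$, therefore,
$$P_0(A)\ge e^{-\varepsilon}P_n(A). \tag{A.2}$$

*Step 3: Conclusion.* Consider the events
$$A_0\equiv\{|\hat f(1)-f_0(1)|\le a_n\},\qquad A_n\equiv\{|\hat f(1)-f_n(1)|\le a_n\}.$$
By Step 1, both $P_0(A_0)$ and $P_n(A_n)$ are at least $p(B)-o(1)$. By (A.2), so is $P_0(A_n)$. Since $p(B)>\frac12$, the two events intersect, and the triangle inequality gives
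$$2a_n\ge f_n(1)-f_0(1)=\varepsilon f_0(1)\ge(2\pi e)^{-1/2}Bt^{-k}.$$
This proves (2.2), because $t^k\sim(4\log n)^{k/2}$ and $2(2\pi e)^{1/2}<9$. If (2.2) holds for every $B>0$, then (2.3) follows. ∎

## REFERENCES

Carroll, R. J., and Hall, P. (1988), "Optimal Rates of Convergence for Deconvolving a Density," *Journal of the American Statistical Association*, 83, 1184–1186.

Delaigle, A., and Meister, A. (2008), "Density Estimation With Heteroscedastic Error," *Bernoulli*, 14, 562–579.

Fan, J. (1991), "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems," *The Annals of Statistics*, 19, 1257–1272.

Kim, T., and Sen, B. (2026), "Empirical Bayes Estimation and Inference via Smooth Nonparametric Maximum Likelihood," arXiv:2603.27843.

Le Cam, L. (1973), "Convergence of Estimates Under Dimensionality Restrictions," *The Annals of Statistics*, 1, 38–53.

Luo, C. (2026), "Near-Gaussian Counterexamples to the Ball–Nayar–Tkocz Entropy Concavity Conjecture," arXiv:2609.11418.

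Meister, A. (2009), *Deconvolution Problems in Nonparametric Statistics*, Berlin: Springer-Verlag.

Polyanskiy, Y., and Wu, Y. (2021), "Sharp Regret Bounds for Empirical Bayes and Compound Decision Problems," arXiv:2109.03943.

Stefanski, L. A., and Carroll, R. J. (1990), "Deconvoluting Kernel Density Estimators," *Statistics*, 21, 169–184.

Wager, S. (2015), "The Efficiency of Density Deconvolution," arXiv:1507.00832.
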